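\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsfonts,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title[A SHARP LOWER BOUND FOR PARTIAL NULL-CONTROLLABILITY]{\textbf{A SHARP LOWER BOUND FOR THE TIME OF PARTIAL NULL-CONTROLLABILITY OF TWO HEAT EQUATIONS BY ONE-DIMENSIONAL CONTROL}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two Dirichlet heat equations on $(0,\pi)$ with unit diffusion are coupled in cascade by a real coefficient $\alpha(x)$. A real control $b(x)u(t)$ acts only on the driven component, which has to be steered to zero at time $T$. We prove that, whatever the profile $b$, this is possible for all initial data only if $\alpha$ is smooth in $(0,\pi)$ and
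$T\geq\pi\limsup_{k}(\ln k)^{2}\bigl(\max_K|\alpha^{(k)}|/(2k)!\bigr)^{1/k}$
for every compact $K\subset(0,\pi)$. Nowhere analytic examples show that the constant $\pi$ is the best possible.
\end{abstract}

\maketitle
\tableofcontents

\textbf{AMS(MOS) Subject Classification}: 93B05, 93C20, 26E10

\section{Introduction and problem statement}

A coupled system may contain a component which the control cannot reach and which disturbs the other components. One can then hope only to bring the others to rest. If the control is one-dimensional, that is, a fixed spatial profile multiplied by a function of time, the designer is still free to fit the profile to the coupling. We ask how much this freedom can achieve.

Consider the system
\begin{equation}
\left\{
\begin{array}{l}
y_t=y_{xx}+\alpha(x)z+b(x)u(t),\\
z_t=z_{xx},
\end{array}\right.
\qquad (t,x)\in(0,T)\times(0,\pi), \tag{CS}\label{CS}
\end{equation}
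with $y=z=0$ at $x=0,\pi$ and with initial state $(y_0,z_0)$. The coupling $\alpha\in L_\infty[0,\pi]$, the profile $b\in L_2[0,\pi]$, the data and the control are real.

\begin{definition}
We call (\ref{CS}) partially null-controllable on $[0,T]$ if every pair $y_0,z_0\in L_2[0,\pi]$ admits $u\in L_2[0,T]$ with $y(T,\cdot)=0$.
\end{definition}

\begin{definition}
If $\alpha$ is smooth near a compact set $K\subset(0,\pi)$, put
\begin{equation*}
\rho_K(\alpha)=\limsup_{k\to\infty}\,(\ln k)^2\left(\frac{\max_K|\alpha^{(k)}|}{(2k)!}\right)^{1/k}.
\end{equation*}
\end{definition}

Recall that $\alpha$ has Gevrey order $s$ on $K$ if $\max_K|\alpha^{(k)}|\le C^{k+1}k!^{s}$. Thus $\rho_K(\alpha)<\infty$ implies order $2$, and any order $s<2$ implies $\rho_K(\alpha)=0$.

Shklyar \cite[Corollaries 2 and 5]{Sh} proved for abstract systems of this form that, when a certain spectral series converges, partial null-controllability is equivalent to null-controllability of the uncoupled equation. He checked the convergence for (\ref{CS}) with constant $\alpha$ \cite[Example 2]{Sh}.

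Variable couplings were studied by Ammar Khodja, Chouly and Duprez \cite[Theorem 1.3, Remarks 3 and 5]{ACD}, for a control acting on a subinterval or at an endpoint. Their positive result requires the cosine coefficients of $\alpha$ to be $O(e^{-cn})$ with $c>\pi$, so that $\alpha$ is analytic. Their negative results concern particular couplings of finite Sobolev regularity and a prescribed location of the control.

Positive minimal times are known for pointwise control \cite{Do} and for complete null-controllability of cascades (see \cite{ABGT}, \cite{LPT} and references therein). There the control operator is given in advance. The choice of a profile for a single equation is studied in \cite{PTZ}, \cite{TZ}. The states reachable by boundary control are holomorphic \cite{MRR}, \cite{KNT}, but this gives no obstruction in our problem, since $b$ may be as singular as $\alpha$. We know of no earlier regularity condition on $\alpha$ which is necessary for all profiles.

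The aim of this paper is to obtain such a condition with the best constant. Theorem \ref{T1} states that partial null-controllability on $[0,T]$, with any $b$, forces $\alpha\in C^\infty(0,\pi)$ and
\begin{equation}
T\ \geq\ \pi\rho_K(\alpha)\quad\text{for every compact }K\subset(0,\pi). \tag{LB}\label{LB}
\end{equation}
Theorem \ref{T3} provides, for every $T_0>0$, a nowhere analytic $\alpha$ with $\pi\rho_K(\alpha)=T_0$ on all intervals $K$, and a profile which works for all $T>T_0$. With that profile the uncoupled equation is null-controllable in any time. So without its series hypothesis the equivalence of \cite{Sh} can fail by any prescribed delay, and no change of profile shortens the delay.

We start from the moment method of Fattorini and Russell \cite{FR}. Because there is only one control, ratios of Fourier coefficients of $\alpha(x)\sin x$ are values of meromorphic functions. By counting zeros we show that, near a high frequency, these coefficients are small, or nearly satisfy a three-term recurrence, or are close to the values of a holomorphic function of slow growth, up to alternation of signs. A conserved quadratic form deals with the second case and a contour integral with the third.

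\section{The coupled system and its moment problem}

Denote $\varphi_n=\sqrt{2/\pi}\sin nx$, $b_n=(b,\varphi_n)$, $\alpha_{nm}=(\alpha\varphi_m,\varphi_n)$ and
$E_{nm}=\int_0^Te^{-n^2t}e^{-m^2(T-t)}dt$. The equality $y(T,\cdot)=0$ means that for all $n\ge1$
\begin{equation}
b_n\int_0^Te^{-n^2(T-t)}u(t)\,dt=-e^{-n^2T}(y_0,\varphi_n)-\sum_{m\ge1}\alpha_{nm}E_{nm}(z_0,\varphi_m). \tag{MP}\label{MP}
\end{equation}
Let $S=\{|\arg\zeta|<\pi/4\}$. The map $\zeta\mapsto\zeta^2$ takes $S$ onto the right half-plane, so the Blaschke product of $S$ with zeros $1,2,\dots$ is
\begin{equation}
\prod_{j\ge1}\frac{j^2-\zeta^2}{j^2+\zeta^2}=\frac{\sin\pi\zeta}{\sinh\pi\zeta}. \tag{Bl}\label{Bl}
\end{equation}
In this section and the next, (\ref{CS}) is assumed partially null-controllable on $[0,T]$.

\begin{lemma}\label{L1}
All $b_n$ are nonzero. There are entire functions $F_m$, $m\geq1$, real on $\mathbb R$, such that
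\begin{equation*}
\alpha_{nm}=b_nF_m(n)\quad(n>m),\qquad |F_m(\zeta)|\le Ce^{m^2T}(m^2+|\zeta|^2)\quad(\zeta\in S).
\end{equation*}
\end{lemma}

\begin{proof}
The data $(\varphi_n,0)$ show that $b_n\ne0$. By the closed graph theorem, the control of least norm depends boundedly on the data. Hence the data $z_0=\varphi_m$, $y_0=\sum_{n>m}\alpha_{nm}(n^2-m^2)^{-1}\varphi_n$ have controls $u_m$ with $\|u_m\|\le C$. For $n>m$ the right side of (\ref{MP}) is $\alpha_{nm}e^{-m^2T}/(m^2-n^2)$. Take
$F_m(\zeta)=e^{m^2T}(m^2-\zeta^2)\int_0^Te^{-\zeta^2(T-t)}u_m(t)\,dt$.
\end{proof}

Let $f$ be the odd $2\pi$-periodic extension of $\alpha(x)\sin x$, and let $c_n=\alpha_{n1}$ for $n\in\mathbb Z$. The Fourier coefficients of $f$ are $\hat f(n)=c_n/2i$, and $c_n\to0$. Denote $F=F_1$ and $G_k=F_{k+1}-F_{k-1}$ for $k\ge1$, where $F_0=0$. From $2\cos kx\sin x=\sin(k+1)x-\sin(k-1)x$ we get
\begin{equation}
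c_n=b_nF(n)\quad(n\geq2),\qquad c_{n+k}+c_{n-k}=b_nG_k(n)\quad(n\ge k+2). \tag{FG}\label{FG}
\end{equation}
In particular, for $n\ge4$,
\begin{align*}
b_{n+1}F(n+1)+b_{n-1}F(n-1)&=b_nG_1(n),\\
b_{n+1}G_1(n+1)+b_{n-1}G_1(n-1)&=b_n\bigl(G_2(n)+2F(n)\bigr).
\end{align*}
Elimination of $b_{n-1}$ gives $b_{n+1}H(n)=b_nA(n)$, where
\begin{align*}
H(\zeta)&=F(\zeta-1)G_1(\zeta+1)-F(\zeta+1)G_1(\zeta-1),\\
A(\zeta)&=F(\zeta-1)\bigl(G_2(\zeta)+2F(\zeta)\bigr)-G_1(\zeta-1)G_1(\zeta).
\end{align*}
This lets us separate $c_{n+k}$ from $c_{n-k}$. Put $Y_0=HF$, $Y_1(\zeta)=A(\zeta)F(\zeta+1)$ and, successively for $k=1,2,\dots$,
\begin{equation*}
Y_{-k}=HG_k-Y_k,\qquad Y_{k+1}(\zeta)=A(\zeta)G_k(\zeta+1)-Y_{1-k}(\zeta).
\end{equation*}
By induction, for $k\in\mathbb Z$, $n\ge|k|+4$ and $\zeta\in1+S$,
\begin{equation}
b_nY_k(n)=H(n)c_{n+k},\qquad |Y_k(\zeta)|\le Ce^{(|k|+2)^2T}|\zeta|^6. \tag{Y}\label{Y}
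\end{equation}
Consequently $D_k(\zeta)=Y_{k+1}(\zeta)Y_0(\zeta+k)-Y_k(\zeta)Y_1(\zeta+k)$ vanishes at all integers $n\ge n_k:=2|k|+5$. Dividing $\zeta^{-12}D_k$ by a translate of (\ref{Bl}), we obtain
\begin{equation}
|D_k(\zeta)|\le Ce^{(|k|+3)^2T}|\zeta|^{12}\left|\frac{\sin\pi(\zeta-n_k)}{\sinh\pi(\zeta-n_k)}\right|,\qquad \zeta\in n_k+S. \tag{D}\label{D}
\end{equation}

\section{Fourier coefficients near a high frequency}

\subsection{Notation}

Fix $0<\tau<\frac12\sqrt{\pi/T}$. Choose $0<\varepsilon\le1/100$ and $\mu$ with
\begin{equation*}
\frac{2\tau}{1-8\varepsilon}<\mu<\sqrt{\pi/T}.
\end{equation*}
For a large integer $N$ denote
\begin{gather*}
\ell=\ell_N=\sqrt N\ln N,\qquad M=\lfloor\mu\sqrt N\rfloor,\qquad B(r)=\{|\zeta-N|\le r\},\\
X=\lfloor N^{1/2+2\varepsilon}\rfloor,\qquad L=\lfloor N^{1/2+4\varepsilon}\rfloor,\qquad R=N^{9/10}.
\end{gather*}
Constants never depend on $N$, and zeros are counted with multiplicity. A quantity is \emph{negligible} if it is $O(e^{-cN})$ for some $c>0$. We write $U\simeq V$ if $U/V-1$ is negligible.

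An entire function $U$, possibly depending on $N$, is \emph{moderate} if $\max_{B(N/2)}|U|\le e^{C\ell}$ and $\max_{B(R)}|U|\ge e^{-C\ell}$.

\begin{lemma}\label{L2}
If an entire function $U$ has $p$ zeros in $B(r)$, $r\le8R$, then
\begin{equation}
\max_{B(r)}|U|\le(5r/N)^p\max_{B(N/2)}|U|. \tag{J}\label{J}
\end{equation}
A moderate $U$ has $O(\sqrt N)$ zeros in $B(8R)$, and $\ln|U|=O(\ell)$ at the points of $B(4R)$ whose distance from these zeros is at least $1/N$.
\end{lemma}

\begin{proof}
A Blaschke factor of $B(N/2)$ with zero in $B(r)$ has modulus at most $5r/N$ on $B(r)$. This gives (\ref{J}) and the number of zeros. Divide a moderate $U$ by the factors of its zeros in $B(8R)$. The quotient has no zeros there, its modulus is at most $e^{C\ell}$, and at some point of $B(R)$ its modulus is at least $e^{-C\ell}$. By Harnack's inequality its modulus is $e^{O(\ell)}$ on $B(4R)$. At the points in question each factor has modulus at least $N^{-2}$.
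\end{proof}

We shall distinguish two cases, according to whether there is a real $v$ with
\begin{equation}
|c_{n+1}+c_{n-1}-vc_n|\le e^{-5\tau\ell}\qquad\text{for }|n-N|\le X. \tag{R}\label{R}
\end{equation}

\subsection{The case without a three-term recurrence}\label{SS}

Throughout this subsection we assume that (\ref{R}) fails for every real $v$, and that $|c_n|>e^{-\tau\ell}$ for some $n$ with $|n-N|\le X$.

\begin{lemma}\label{L3}
The functions $F,H,Y_0,Y_1$ are moderate. The number $p$ of zeros of $F$ in $B(8L)$ satisfies $M-p\ge c\sqrt N$. For $|k|\le M$ the function $D_k$ is negligible on $B(4R)$.
\end{lemma}

\begin{proof}
The last assertion follows from (\ref{D}), since $\mu^2T<\pi$. The $b_n$ are bounded, so $\max_{B(X)}|F|\ge ce^{-\tau\ell}$ by (\ref{FG}), while $|F|\le CN^2$ on $B(N/2)$. Thus $F$ is moderate, and (\ref{J}) gives $p\le\bigl(\frac{2\tau}{1-8\varepsilon}+o(1)\bigr)\sqrt N$.

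Choose $\xi\in[N,N+1]$ such that $\xi+\mathbb Z$ is at distance at least $1/N$ from the zeros of $F$ in $B(8R)$. Put $V=G_1/F$ and $v=V(\xi)$, so that $|v|\le e^{C\ell}$. Since (\ref{R}) fails, $G_1-vF$ is moderate. By Lemma \ref{L2}, $|V(\xi+2j)-V(\xi)|\ge e^{-C\ell}$ for some $0<j\le C\sqrt N$. Hence $|V(\zeta+1)-V(\zeta-1)|\ge e^{-C\ell}$ for some $\zeta\in(\xi+\mathbb Z)\cap B(R)$. The identity
\begin{equation*}
H(\zeta)=F(\zeta-1)F(\zeta+1)\bigl(V(\zeta+1)-V(\zeta-1)\bigr)
\end{equation*}
shows that $H$ is moderate. By Lemma \ref{L2} so is $Y_0=HF$. Finally $Y_1$ is moderate, because $Y_{-1}(\zeta)Y_1(\zeta-1)=Y_0(\zeta)Y_0(\zeta-1)-D_{-1}(\zeta)$.
\end{proof}

Let $Z$ be the set of zeros of $Y_0Y_1$ in $B(8R)$. It has $O(\sqrt N)$ points and contains the zeros of $F$ in that disc. A point is \emph{good} if its distance from $Z+\mathbb Z$ is at least $1/N$. Choose $\xi_0,\xi_1\in(1/4,3/4)$ such that the lines
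\begin{equation*}
\Re\zeta=j+\xi_0\quad(j\in\mathbb Z),\qquad \Im\zeta=\pm(j+\xi_1)\quad(j=0,1,\dots)
\end{equation*}
are at distance at least $2/N$ from $Z+\mathbb Z$. Their union is the \emph{grid}. We shall use the following fact: if a monic polynomial has $O(\sqrt N)$ zeros, all in $B(2R)$ and none good, then its modulus is $e^{O(\ell)}$ at the points of $B(2R)$ within $1/(2N)$ of the grid.

Put $W=Y_1/Y_0$ and define $W_k$, $k\in\mathbb Z$, by
\begin{equation}
W_0=1,\qquad W_{k+1}(\zeta)=W_k(\zeta)W(\zeta+k). \tag{W}\label{W}
\end{equation}
Then $W_{k+j}(\zeta)=W_k(\zeta)W_j(\zeta+k)$.

\begin{lemma}\label{L4}
At the good points of $B(2R)$ we have
\begin{equation*}
\bigl|\ln|W_k|\bigr|\le N^{4/5}\quad(|k|\le4L),\qquad Y_k/Y_0\simeq W_k\quad(|k|\le M).
\end{equation*}
There is a number $\Lambda$ such that $\ln|W_M|=\Lambda+O(\ell)$ at the grid points of $B(L)$.
\end{lemma}

\begin{proof}
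We have
\begin{equation*}
\frac{Y_{k+1}(\zeta)}{Y_0(\zeta)W_{k+1}(\zeta)}-\frac{Y_k(\zeta)}{Y_0(\zeta)W_k(\zeta)}=\frac{D_k(\zeta)}{Y_0(\zeta)Y_0(\zeta+k)W_{k+1}(\zeta)}.
\end{equation*}
Let $\zeta\in B(3R)$ be good and $|k|\le N^{1/4}$. Lemma \ref{L2} gives $\ln|W_k|=O(N^{1/4}\ell)=o(N)$, so summation of this identity gives $Y_k/Y_0\simeq W_k$. By (\ref{Y}) it follows that $|W_k|\le e^{C\ell}$. Multiplying such blocks and using $W_k(\zeta)W_{-k}(\zeta+k)=1$, we get $\ln|W_k|=O(\ell LN^{-1/4})=o(N^{4/5})$ for $|k|\le4L$ and good $\zeta\in B(2R)$. With this bound the identity can be summed up to $|k|=M$.

Take a rectangle with sides on the grid, with centre $N+O(1)$ and half-sides $R+O(1)$. On its boundary $Y_M(\zeta)Y_{-M}(\zeta+M)\simeq Y_0(\zeta)Y_0(\zeta+M)$. By Rouch\'e's theorem $Y_M$ has $O(\sqrt N)$ zeros inside, and none of them is good. Let $P_M$ be the monic polynomial with these zeros. The harmonic function $\ln|Y_M/P_M|$ is $O(N^{4/5})$ on the boundary, so its oscillation on $B(L)$ is $O(N^{4/5}L/R)=O(\ell)$. At the grid points both $\ln|P_M|$ and $\ln|Y_0|$ are $O(\ell)$.
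\end{proof}

Denote by $Q_n$ the rectangle $n-1+\xi_0\le\Re\zeta\le n+\xi_0$, $|\Im\zeta|\le L+\xi_1$, and by $Q_n^+$ its $1/(2N)$-neighbourhood. An integer $n$ is \emph{free} if $Q_n\cap Z=\varnothing$. All but $O(\sqrt N)$ integers are free. The next lemma uses the inequality $p<M$, which is the source of the constant in (\ref{LB}).

\begin{lemma}\label{L5}
Let $n$ be free, $|n-N|\le2L$ and $|k|\le3L$. There is a function $h_k$, holomorphic in $Q_n^+$ and real on the real axis, such that $c_{n+k}=h_k(n)c_n$ and $h_k\simeq W_k$ at the good points of $Q_n^+$.
\end{lemma}

\begin{proof}
For $|k|\le M$ take $h_k=Y_k/Y_0$ and use (\ref{FG}), (\ref{Y}). Suppose that $h_k$ is defined for $-M\le k\le J$, where $M\le J<3L$. Among the $p+1$ integers $j\in[J-p,J]$ there is one such that $F$ has no zeros in $Q_{n+j}$, hence none in $Q^+_{n+j}$. For $J-j<i\le M$ set
\begin{equation*}
h_{j+i}(\zeta)=h_j(\zeta)\frac{G_i(\zeta+j)}{F(\zeta+j)}-h_{j-i}(\zeta).
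\end{equation*}
This function is holomorphic in $Q_n^+$, and $h_{j+i}(n)c_n=c_{n+j+i}$ by (\ref{FG}).

At good points $G_i/F=(Y_i+Y_{-i})/Y_0$ differs negligibly from $W_i+W_{-i}$, so the $W_k$ satisfy the same relation up to a negligible term. One such round therefore multiplies the largest error $|h_k-W_k|$ at good points by at most $4\exp N^{4/5}$, and adds a negligible term. Each round increases $J$ by at least $M-p$, so $O(N^{4\varepsilon})$ rounds suffice. Since $4/5+4\varepsilon<1$, the final error is negligible, also after division by $W_k$. Negative $k$ are treated symmetrically.
\end{proof}

Fix a free $n_*=N+O(\sqrt N)$. From now on $h_k$ denotes the functions of Lemma \ref{L5} for $n=n_*$. Let $P$ be the monic polynomial whose zeros are those of $h_{n-n_*}(\zeta-n+n_*)$ in $Q_n$, for all $n$ with $|n-N|\le L+1$. It is real, and none of its zeros is good.

\begin{lemma}\label{L6}
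We have $\deg P=O(\sqrt N)$. There are $\sigma\in\{1,-1\}$ and a function $g$, holomorphic on $B(L-1)$ and real on the real axis, such that at the good points of this disc
\begin{equation}
W(\zeta)\simeq\sigma e^{g(\zeta)}\frac{P(\zeta+1)}{P(\zeta)}. \tag{WP}\label{WP}
\end{equation}
Moreover, $|g'|\le C(\ln N)/L$ on $B(cL)$ for some constant $c>0$.
\end{lemma}

\begin{proof}
1) For $|n-N|\le2L$ let $\nu(n)\ge0$ be the number of zeros of $h_{n-n_*}$ in $Q_{n_*}$. It equals the winding number of $W_{n-n_*}$ along $\partial Q_{n_*}$. Hence the winding number of $W_k$ along $\partial Q_n$ is $\nu(n+k)-\nu(n)$.

If $n$ is free, this number is nonnegative by Lemma \ref{L5}. Taking $n+k=n_*$ gives $\nu(n)=0$. For any $n$ and $|k|\le M$, the relation $W_k\simeq Y_k/Y_0$ gives $\nu(n)\le\nu(n+k)+\nu_0(n)$, where $\nu_0(n)$ counts the zeros of $Y_0$ in $Q_n$. Every interval $[n,n+C\sqrt N]$ contains a free integer. So there is a constant $i_0$ with $\nu(n)\le\sum_{i=0}^{i_0}\nu_0(n+iM)$ for $|n-N|\le L+1$. Summation over $n$ bounds $\deg P$.

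2) Put $\widetilde W(\zeta)=W(\zeta)P(\zeta)/P(\zeta+1)$. For $|n-N|\le L$ and $k=n-n_*$, the function
\begin{equation*}
w_n(\zeta)=\frac{h_{k+1}(\zeta-k)}{P(\zeta+1)}\cdot\frac{P(\zeta)}{h_k(\zeta-k)}
\end{equation*}
is holomorphic and has no zeros in $Q_n^+$, and $w_n\simeq\widetilde W$ at good points. Thus $\ln|w_n|=O(\ell)$ within $1/(2N)$ of $\partial Q_n$, and hence on all of $Q_n$. Let $Q$ be the union of these $Q_n$, and define in its interior
\begin{equation*}
w(\zeta)=\frac1{2\pi i}\oint_{\partial Q}\frac{\widetilde W(s)}{s-\zeta}\,ds.
\end{equation*}
For $\zeta$ inside $Q_n$,
\begin{equation*}
w(\zeta)-w_n(\zeta)=\sum_{|j-N|\le L}\frac1{2\pi i}\oint_{\partial Q_j}\frac{\widetilde W(s)-w_j(s)}{s-\zeta}\,ds.
\end{equation*}
Each numerator is holomorphic and negligible within $1/(2N)$ of its contour, so the contour can be moved to distance $c/N$ from $\zeta$. Hence $w\simeq w_n$. The function $w$ is real on the real axis and has no zeros, so $w=\sigma e^g$. This gives (\ref{WP}), and $\Re g=O(\ell)$.

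3) Denote $m(r)=\max_{B(r)}|g'|$. The bound for $\Re g$ gives $m(L/4)\le C\ell/L$. By (\ref{WP}) and Lemma \ref{L4}, the harmonic function $\sum_{j=0}^{M-1}\Re g(\zeta+j)-\Lambda$ is $O(\ell)$ at the grid points of $B(L/2)$. By the maximum principle in the cells of the grid, it is $O(\ell)$ on $B(L/3)$. Therefore $\sum_{j=0}^{M-1}g'(\zeta+j)=O(\ell/L)$ on $B(L/4)$.

Let $4M\le r\le L/4$ and $\zeta\in B(r/2)$. Cauchy's inequality for $g''$ gives $|g'(\zeta+j)-g'(\zeta)|\le4Mm(r)/r$ for $0\le j<M$. Averaging over $j$, we obtain
\begin{equation*}
m(r/2)\le\frac{C\ln N}{L}+\frac{4M}{r}\,m(r).
\end{equation*}
Since $M/L=O(N^{-4\varepsilon})$, it remains to apply this inequality $\lceil1/\varepsilon\rceil$ times, starting from $r=L/4$.
\end{proof}

\begin{lemma}\label{L7}
There is an entire function $\Gamma$ with $|\Gamma|\le e^{C\ell}$ on $B(3X/2)$ and
\begin{equation*}
c_n=\sigma^n\Gamma(n)\bigl(1+O(e^{-X})\bigr),\qquad|n-N|\le2X.
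\end{equation*}
\end{lemma}

\begin{proof}
Write $g(\zeta)=\sum g_j(\zeta-N)^j$. Then $g_0$ is real and $|g_j|\le C(cL)^{-j}\ln N$ for $j\ge1$. The Bernoulli polynomials satisfy $\mathcal B_{j+1}(s+1)-\mathcal B_{j+1}(s)=(j+1)s^j$ and $|\mathcal B_j(s)|\le(|s|+j)^j$.\footnote{The $i$-th Bernoulli number has modulus at most $i!$, and $i!\le j^i$ for $i\le j$.} Put
\begin{equation*}
\Phi(\zeta)=g_0(\zeta-N)+\sum_{j=1}^X\frac{g_j}{j+1}\mathcal B_{j+1}(\zeta-N),\qquad\Gamma_0=Pe^\Phi.
\end{equation*}
Since $X^2/L=O(\sqrt N)$, on $B(3X)$ we have
\begin{equation*}
\Phi(\zeta)=g_0(\zeta-N)+O(\ell),\qquad\Phi(\zeta+1)-\Phi(\zeta)=g(\zeta)+O(e^{-2X}).
\end{equation*}

Let $|n-N|\le2X$ and $k=n-n_*$. By the definition of $P$, the function $\sigma^kh_k(\zeta)\Gamma_0(\zeta)/\Gamma_0(\zeta+k)$ is holomorphic in the cell of the grid containing $n_*$. By (\ref{WP}) it is $1+O(e^{-X})$ on the boundary of the cell, hence also at $n_*$. Now $\Gamma_0(n_*)\ne0$ and $c_n=h_k(n_*)c_{n_*}$, so the required formula holds for a constant multiple $\Gamma$ of $\Gamma_0$.

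On $B(3X)$ we have $|\Gamma(\zeta)|=|P(\zeta)|\exp(a+g_0\Re\zeta+O(\ell))$ for some real $a$. Choose integers $n_\pm$ with $3X/2\le\pm(n_\pm-N)\le2X$, at distance at least $1$ from the zeros of $P$. Since $|P(n_\pm)|\ge1$ and the $c_n$ are bounded, $a+g_0n_\pm\le C\ell$. The same bound then holds between $n_-$ and $n_+$, and $|P|\le e^{C\ell}$ on $B(3X)$.
\end{proof}

\subsection{An alternative for the coefficients}

By a \emph{cutoff} we mean a real $2\pi$-periodic function of Gevrey order $1+\varepsilon$. Such functions can equal $1$ on a given compact set and vanish outside a given neighbourhood of it. Integration by parts gives $|\hat\psi(j)|\le C\exp(-|j|^{1-\varepsilon})$. Since $(\frac12+2\varepsilon)(1-\varepsilon)>\frac12+\varepsilon$,
\begin{equation}
2i\,\widehat{\psi f}(N)=\sum_{|j|\le X}c_{N+j}\hat\psi(-j)+O\bigl(\exp(-N^{1/2+\varepsilon})\bigr). \tag{conv}\label{conv}
\end{equation}

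\begin{lemma}\label{L8}
Let a cutoff $\psi$ vanish near $\pi\mathbb Z$. There is $C$ such that, for each large $N$, either $|\widehat{\psi f}(N)|\le Ce^{-\tau\ell}$, or (\ref{R}) holds with some real $v$.
\end{lemma}

\begin{proof}
If $|c_n|\le e^{-\tau\ell}$ for all $|n-N|\le X$, apply (\ref{conv}). We may therefore assume that we are in the case of Subsection \ref{SS}. Let $\psi_\sigma(x)$ be $\psi(x)$ if $\sigma=1$ and $\psi(x+\pi)$ if $\sigma=-1$. Put $\Psi(s)=\frac1{2\pi}\int_0^{2\pi}\psi_\sigma(x)e^{isx}dx$, so that $\Psi(j)=\sigma^j\hat\psi(-j)$. As $\psi_\sigma$ vanishes near $0$ and $2\pi$, integration by parts gives
\begin{equation*}
|\Psi(s)|\le C\exp(-|s|^{1-\varepsilon})\max(1,|e^{2\pi is}|),\qquad s\in\mathbb C.
\end{equation*}
By Lemma \ref{L7}, the sum in (\ref{conv}) equals, up to a sign and an error $O(e^{-X})$,
\begin{equation*}
\sum_{|j|\le X}\Gamma(N+j)\Psi(j)=\oint\frac{\Gamma(N+s)\Psi(s)}{e^{2\pi is}-1}\,ds.
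\end{equation*}
The contour is the square with centre $0$ and half-side $X+\frac12$. On it $|e^{2\pi is}-1|\ge\frac12\max(1,|e^{2\pi is}|)$. So the integral is $O(X\exp(C\ell-X^{1-\varepsilon}))=O(e^{-\tau\ell})$.
\end{proof}

\section{Partial controllability conditions}

\subsection{The necessary condition}

\begin{theorem}\label{T1}
Let $\alpha\in L_\infty[0,\pi]$ and $b\in L_2[0,\pi]$ be real, and let (\ref{CS}) be partially null-controllable on $[0,T]$. Then $\alpha$ coincides almost everywhere with a function of class $C^\infty(0,\pi)$, and $T\ge\pi\rho_K(\alpha)$ for every compact $K\subset(0,\pi)$.
\end{theorem}

\begin{proof}
We keep the notation of the previous section.

1) Fix $\eta>0$ and a cutoff $\chi$. Suppose that (\ref{R}) holds at $N$, and that $|2\cos x-v|\ge\eta$ on the support of $\chi$. Then
\begin{equation}
|\widehat{\chi f}(n)|\le Ce^{-5\tau\ell_N},\qquad|n-N|\le2. \tag{div}\label{div}
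\end{equation}
Indeed, $(2\cos x-v)f$ has Fourier coefficients $(c_{n+1}+c_{n-1}-vc_n)/2i$. The functions $(1+|v|)\chi/(2\cos x-v)$ are cutoffs with bounds independent of $v$. We convolve as in (\ref{conv}).

2) Let a cutoff $\psi$ vanish near $\pi\mathbb Z$. We claim that for all large $N$
\begin{equation}
|\widehat{\psi f}(N)|\le Ne^{-\tau\ell_N}. \tag{dec}\label{dec}
\end{equation}
Choose $\eta>0$ with $|2\cos x|\le2-4\eta$ on the support of $\psi$. Choose a cutoff $\chi$, equal to $1$ near $\pi\mathbb Z$, with $|2\cos x|\ge2-\eta$ on its support. Denote $\mathcal E_n(v)=c_n^2+c_{n+1}^2-vc_nc_{n+1}$. Then
\begin{equation}
\mathcal E_n(v)-\mathcal E_{n-1}(v)=(c_{n+1}-c_{n-1})(c_{n+1}+c_{n-1}-vc_n), \tag{En}\label{En}
\end{equation}
and $\eta(c_n^2+c_{n+1}^2)\le\mathcal E_n(v)\le2(c_n^2+c_{n+1}^2)$ whenever $|v|\le2-2\eta$.

Suppose that (\ref{dec}) fails at a sufficiently large $N_0$. By Lemma \ref{L8}, (\ref{R}) holds at $N_0$ with some $v_0$. By (\ref{div}) applied to $\psi$, we have $|v_0|\le2-3\eta$. By (\ref{conv}), $|c_n|\ge cN_0e^{-\tau\ell_{N_0}}$ for some $n$ in the range of (\ref{R}). Hence (\ref{En}) gives
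\begin{equation*}
e_0:=\mathcal E_{N_0}(v_0)\ge cN_0^2e^{-2\tau\ell_{N_0}}.
\end{equation*}

We construct $N_0<N_1<\cdots$ such that (\ref{R}) holds at $N_i$ with some $v_i$, and
\begin{equation}
|v_i|\le2-2\eta,\qquad\mathcal E_{N_i}(v_i)\ge e_0/2. \tag{ind}\label{ind}
\end{equation}
Given $N_i$, (\ref{En}) yields $\mathcal E_{N_i+1}(v_i)\ge e_0/4$. So there is $N_{i+1}\in\{N_i+1,N_i+2\}$ with $|c_{N_{i+1}}|\ge\sqrt{e_0}/4$. By (\ref{div}), the Fourier coefficient of $(1-\chi)f$ at $N_{i+1}$ has modulus at least $\sqrt{e_0}/10$. Lemma \ref{L8}, applied to $1-\chi$, shows that (\ref{R}) holds at $N_{i+1}$ with some $v_{i+1}$. Comparing the two recurrences at $n=N_{i+1}$ and using (\ref{En}), we get
\begin{equation*}
|v_{i+1}-v_i|+|\mathcal E_{N_{i+1}}(v_{i+1})-\mathcal E_{N_i}(v_i)|\le Ce^{-4\tau\ell_{N_i}}.
\end{equation*}
Since $\sum_{N\ge N_0}e^{-4\tau\ell_N}=o(e^{-2\tau\ell_{N_0}})$, the accumulated changes preserve (\ref{ind}). The construction never stops, which contradicts $c_n\to0$. Thus (\ref{dec}) holds.

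3) Take $\psi=\psi_0/\sin x$, where the cutoff $\psi_0$ equals $1$ near $K$ and is supported in $(0,\pi)$ modulo $2\pi$. The real function $\psi f$ equals $\alpha$ near $K$. By (\ref{dec}) it is smooth, and
\begin{equation*}
\max_K|\alpha^{(k)}|\le C\sup_{t\ge1}t^{2k+6}e^{-2\tau t\ln t}.
\end{equation*}
For $t\le k/\ln^2k$ the expression under the supremum is at most $(k/\ln^2k)^{2k+6}$. For larger $t$ use $\ln t\ge(1-o(1))\ln k$ and $t^je^{-at}\le j!\,a^{-j}$. We obtain
\begin{equation*}
\max_K|\alpha^{(k)}|\le(2k)!\left(\frac{1+o(1)}{2\tau\ln k}\right)^{2k}.
\end{equation*}
So $\rho_K(\alpha)\le1/(4\tau^2)$, and we let $\tau\to\frac12\sqrt{\pi/T}$.
\end{proof}

\begin{corollary}\label{C1}
Suppose that $\alpha$ is not of Gevrey order $2$ on some compact subinterval of $(0,\pi)$, or that $\alpha(x)=\exp(-1/|x-x_0|)$ with $0<x_0<\pi$. Then (\ref{CS}) is not partially null-controllable for any real profile $b$ and any $T$.
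\end{corollary}

\begin{proof}
Only the second case needs an argument. If $\rho_K(\alpha)<\infty$ for a neighbourhood $K$ of $x_0$, then $|\alpha^{(k)}|\le C_\eta\eta^kk!^2$ on $K$ for every $\eta>0$. Taylor's formula at $x_0$ gives $|\alpha(x)|\le2C_\eta\exp(-1/(2\eta|x-x_0|))$, which is false for $\eta<1/2$.
\end{proof}

\subsection{A sufficient condition}

For a sequence $d=(d_n)_{n\ge1}$ denote by $\|d\|_*$ the infimum of $\sup_S|U|$ over holomorphic $U$ with $U(n)=d_n$ for all $n$. This norm is submultiplicative. The product (\ref{Bl}) without its $n$-th factor has modulus $\pi n/\sinh\pi n\ge e^{-\pi n}$ at $\zeta=n$. Hence
\begin{equation}
\|d\|_*\le\sum_ne^{\pi n}|d_n|. \tag{int}\label{int}
\end{equation}
We also need the following theorem of Schwartz \cite{Sc} (see also \cite{FR}): for each $T>0$, all finite sums $\phi(t)=\sum a_ne^{-n^2t}$ satisfy $\|\phi\|_{L_2[0,\infty)}\le C_T\|\phi\|_{L_2[0,T]}$.

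\begin{theorem}\label{T2}
Let $|b_n|\ge\exp(-n^{3/2})$ for all $n$. Then $y_t=y_{xx}+bu$ is null-controllable in every positive time. If in addition $\|(\alpha_{nm}/b_n)_n\|_*\le Ce^{m^2T'}$ for some $T'>0$ and all $m$, then (\ref{CS}) is partially null-controllable on $[0,T]$ for every $T>T'$.
\end{theorem}

\begin{proof}
By the cost of a sequence we mean the least norm of a control $u$ whose moments $\int_0^Te^{-n^2(T-t)}u(t)dt$ form this sequence. Let $v\in L_2[0,\infty)$. By the Paley--Wiener theorem, the numbers $d_n\int_0^\infty e^{-n^2t}v(t)dt$ are the values at $n^2$ of the Laplace transform of a function of norm at most $2\|d\|_*\|v\|$. By Schwartz's inequality and the Riesz representation theorem, their cost is at most $C\|d\|_*\|v\|$. Taking $v=e^{-t}$, we see from (\ref{int}) that any sequence $d$ costs at most $C\sum n^2e^{\pi n}|d_n|$.

Divide (\ref{MP}) by $b_n$. By the last estimate, the term with $y_0$ has finite cost for every $T>0$. Now let $T>T'$, and split the integral $E_{nm}$ at $t=\eta:=(T-T')/2$. The part over $[0,\eta]$ contributes to $(\alpha_{nm}E_{nm}/b_n)_n$ a sequence of cost at most $Ce^{m^2T'}e^{-m^2(T-\eta)}=Ce^{-m^2\eta}$. The other part is at most $m^{-2}e^{-n^2\eta}$, and it contributes a cost $O(m^{-2})$. These costs are summable in $m$. The real part of the resulting control solves (\ref{MP}).
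\end{proof}

\subsection{Example 1: the bound is attained}

\begin{theorem}\label{T3}
For every $T_0>0$ there are real $\alpha\in C^\infty[0,\pi]$ and $b\in L_2[0,\pi]$ such that:
\begin{enumerate}
\item the equation $y_t=y_{xx}+bu$ is null-controllable in every positive time;
\item system (\ref{CS}) is partially null-controllable on $[0,T]$ for every $T>T_0$;
\item $\pi\rho_K(\alpha)=T_0$ for every compact interval $K\subset(0,\pi)$ of positive length.
\end{enumerate}
\end{theorem}

\begin{proof}
The coupling will be a sum of widely separated blocks, each resembling a small multiple of $\Re\exp(iNx+Me^{ix})$. The letters below are defined anew.

1) \emph{One block.} For a large integer $N$ denote
\begin{gather*}
M=\bigl\lceil\sqrt{\pi N/T_0}\,\bigr\rceil,\quad s=\ln^3N,\quad\theta=e^{-2N/\ln N},\quad\kappa=e^{-\sqrt{N\ln N}},\\
\delta=\kappa^2N^{-M/2},\qquad I=[N^{3/4},N^{3/2}],\qquad I'=[\tfrac12N^{3/4},2N^{3/2}],\\
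\omega(\zeta)=\exp\Bigl(s\,\frac{N-\zeta}{N+\zeta}\Bigr),\qquad W(\zeta)=\frac{M\omega(\zeta)}{\zeta-N+1+\theta}.
\end{gather*}
Define nonzero numbers $a_n$, $n\ge1$, by $a_N=\delta$ and $a_{n+1}=W(n)a_n$. We have $\omega(n)\le1$ for $n\ge N$, and $\omega(N-i)\ge e^{si/(2N)}$ for $0\le i<N$. Therefore
\begin{equation}
\begin{aligned}
0<a_{N+j}&\le\delta M^j/j!&&(j\ge0),\\
|a_{N-j}|&\le\delta\theta N^je^{-sj^2/(4N)}\le\delta\sqrt\theta&&(0<j<N).
\end{aligned}\tag{a}\label{a}
\end{equation}
Let $\tilde a_n=a_n$ for $n\in I$, and $\tilde a_n=0$ for all other $n\in\mathbb Z$. Denote further
\begin{gather*}
\Pi(\zeta)=\prod_{i=1}^M(\zeta-N+i+\theta),\qquad\chi(\zeta)=\exp\Bigl(-\frac{40\zeta^2}{N^{3/2}}-\frac{40N^{9/4}}{\zeta^2+N^{3/2}}\Bigr),\\
F(\zeta)=\kappa\chi(\zeta)e^{-\zeta/N}\frac{\Pi(\zeta)}{(\zeta+N)^M},\qquad b_n=\frac{a_n}{F(n)}\quad(n\in I').
\end{gather*}
In $S$ we have $|\chi|\le1$ and $|\Pi(\zeta)|\le|\zeta+N|^M$. Also $\chi(n)\le e^{-4n}$ if $n\le2N^{3/4}$ or $n\ge\frac12N^{3/2}$.

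2) \emph{The size of $b_n$.} The numbers $\beta_n=a_n/\Pi(n)$ satisfy
\begin{equation*}
0<\beta_N\le\frac{\delta}{M!},\qquad\frac{\beta_{n+1}}{\beta_n}=\frac{M\omega(n)}{n-N+M+1+\theta}.
\end{equation*}
Write $b_n=\beta_nr_n/\kappa$, where $r_n=(n+N)^Me^{n/N}/\chi(n)$. Arguing as in (\ref{a}), we have for $n\in I'$
\begin{equation*}
\begin{array}{lll}
|\beta_n|\le\beta_NM^j/j!,&r_n\le N^Me^{C\sqrt N+Cj},&\text{if }n=N+j\ge N;\\[2pt]
|\beta_n|\le2\beta_N,&r_n\le N^Me^{C\sqrt N},&\text{if }N-M\le n<N;\\[2pt]
|\beta_n|\le\sqrt\theta\,\beta_N,&r_n\le N^Me^{CN^{3/4}},&\text{if }n<N-M.
\end{array}
\end{equation*}
Since $N^M/M!\le N^{M/2}e^{C\sqrt N}$, in all cases $|b_n|\le\kappa e^{C\sqrt N}\le1/n$. On the other hand, $|b_n|\ge|a_n|\ge\delta\theta(N^2e^s)^{-|n-N|}$. So for large $N$ and $n\in I'$,
\begin{equation}
\exp(-n^{3/2})\le e^{-2s\max(n,N)}\le|b_n|\le1/n. \tag{b}\label{b}
\end{equation}

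3) \emph{Interpolation.} For $k\in\mathbb Z$ let $d^k_n=\tilde a_{n+k}/b_n$ if $n\in I'$, and $d_n^k=0$ otherwise. We claim that for each $T'>T_0$ and all $N\ge N(T')$,
\begin{equation}
\|d^k\|_*\le N^{-1}e^{k^2T'},\qquad k\in\mathbb Z. \tag{dk}\label{dk}
\end{equation}
For $|k|>N/2$ this follows from (\ref{int}) and (\ref{b}), which give $\|d^k\|_*\le\exp(5sN^{3/2})$.

Let $|k|\le N/2$ and $J=\{n\in I':n+k\in I\}$. Define $W_k$ by (\ref{W}). Then $d_n^k=F(n)W_k(n)$ for $n\in J$, and $d_n^k=0$ for $n\notin J$. Write $FW_k=U_kq_k$, where
\begin{equation*}
q_k(\zeta)=\prod_{M<i\le k}\frac1{\zeta-N+i+\theta}\qquad(q_k=1\text{ if }k\le M).
\end{equation*}
The other poles of $W_k$ in $S$ are cancelled by $\Pi$, so $U_k$ is holomorphic in $S$. We have $|\ln|\omega||\le5s$ for $\Re\zeta\ge-N/2$, and $|e^{-\zeta/N}|(|\zeta|+2N)^{|k|}\le e(2N|k|)^{|k|}$ in $S$. These bounds give $|U_k|\le\kappa|\chi|e^{6s|k|}$ in $S$. If $n\notin J$, then $n\le2|k|$ or $\chi(n)\le e^{-4n}$. Removing these entries by (\ref{int}), we get
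\begin{equation*}
\|(U_k(n)1_J(n))_n\|_*\le C\kappa e^{7s|k|}.
\end{equation*}

Fix $\gamma>\pi$ and $T''$ with $\gamma T_0/\pi<T''<T'$. For $k>M$, the function $q_k$ is a combination of at most $N$ fractions $1/(\zeta-w)$ with coefficients of modulus at most $1$. Here $0<w<N$ and $\operatorname{dist}(w,\mathbb Z)=\theta$. In the identity
\begin{equation*}
\frac1{n-w}=\int_0^\gamma e^{-t(n-w)}dt+\frac{e^{-\gamma(n-w)}}{n-w}
\end{equation*}
the integral extends to a function bounded in $S$ by $\gamma e^{\gamma N}$, and the last term is estimated by (\ref{int}). Since $N\le T_0k^2/\pi$, we obtain $\|(q_k(n))_n\|_*\le CNe^{\gamma N}/\theta\le e^{k^2T''}$ for large $N$. Thus for all $|k|\le N/2$,
\begin{equation*}
\|d^k\|_*\le C\kappa e^{7s|k|+k^2T''}\le C\kappa e^{Cs^2}e^{k^2T'},
\end{equation*}
and (\ref{dk}) follows.

4) \emph{The sum of the blocks.} Take $N_1$ large and $N_{j+1}=N_j^4$. The corresponding intervals $I_j'$ are disjoint. Define $b_n$ on each $I'_j$ as above, and put $b_n=1/n$ elsewhere. By (\ref{b}), $b=\sum b_n\varphi_n\in L_2[0,\pi]$, and Theorem \ref{T2} gives assertion (1).

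Let $A_n$, $n\in\mathbb Z$, be the sum of the $\tilde a_n$ over all blocks, and let $\alpha(x)=\sum_nA_n\cos nx$. This function is smooth by (\ref{a}), and
\begin{equation*}
2\alpha_{nm}=A_{n-m}+A_{m-n}-A_{n+m}.
\end{equation*}
If $n\pm m\in I_j$ and $n\notin I_j'$, then $n\le2m$. Hence $(2\alpha_{nm}/b_n)_n$ is the sum of $d^{-m}-d^m$ over all blocks, plus a sequence supported in $n\le2m$ whose entries are $O(\exp n^{3/2})$. By (\ref{int}), the norm of the latter is at most $\exp(Cm^{3/2})$. The finitely many blocks with $N_j<N(T')$ contribute only finitely many nonzero entries. So (\ref{dk}) gives $\|(\alpha_{nm}/b_n)_n\|_*\le Ce^{m^2T'}$ for every $T'>T_0$. Theorem \ref{T2} gives assertion (2), and Theorem \ref{T1} gives $\pi\rho_K(\alpha)\le T_0$.

5) \emph{The derivatives of $\alpha$.} Let $N=N_j$, $\tau_0=\frac12\sqrt{\pi/T_0}$ and $k=\lfloor\frac12\tau_0\sqrt N\ln N\rfloor$. Then $\delta=e^{-(2+o(1))k}$ as $j\to\infty$. By (\ref{a}), the $k$-th derivative of this block is $\delta N^k\bigl(\phi(x)+O(N\sqrt\theta)\bigr)$, where
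\begin{equation*}
\phi(x)=\Re\bigl[i^ke^{iNx}p(e^{ix})\bigr],\qquad p(w)=\sum_{l\ge0}\Bigl(1+\frac lN\Bigr)^k\frac{\tilde a_{N+l}}\delta\,w^l.
\end{equation*}
We have $p(0)=1$, and the coefficients of $p$ are nonnegative with sum at most $e^{2M}$.

Choose $0\le\psi\le1$ of Gevrey order $4/3$, supported in $K$ and equal to $1$ on an interval $K'$. From $\int_0^{2\pi}\ln|p(e^{ix})|dx\ge0$ and $\ln|p|\le2M$ we get $\int_{K'}\ln|p|\,dx\ge-4\pi M$. By Jensen's inequality, $\int_{K'}|p|^2dx\ge e^{-CM}$. All frequencies of $e^{2iNx}p^2$ are at least $2N$. Hence for large $N$
\begin{equation*}
2\int\psi\phi^2dx\ge\int\psi|p|^2dx-\Bigl|\int\psi e^{2iNx}p^2dx\Bigr|\ge e^{-CM}-Ce^{4M-N^{2/3}}\ge\tfrac12e^{-CM}.
\end{equation*}

The earlier blocks contribute $O(N^{3k/8})$ to $\alpha^{(k)}$, since their frequencies do not exceed $N^{3/8}$. The later blocks contribute $O(1)$, by (\ref{a}) and $k\le N_{j+1}^{1/4}$. So $(\max_K|\alpha^{(k)}|)^{1/k}\ge(1-o(1))e^{-2}N$. Finally $((2k)!)^{1/k}\sim e^{-2}\tau_0^2N\ln^2N$ and $\ln k\sim\frac12\ln N$. It follows that $\rho_K(\alpha)\ge1/(4\tau_0^2)=T_0/\pi$.
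\end{proof}

Together with Theorem \ref{T1} this yields the following statement.

\begin{corollary}\label{C2}
For the coupling of Theorem \ref{T3}, the infimum of the times of partial null-controllability over all real profiles in $L_2[0,\pi]$ equals $T_0$. This coupling has no Gevrey order less than $2$ on any interval. The constant $\pi$ in (\ref{LB}) cannot be increased.
\end{corollary}

\subsection{Example 2: two controls}

Let $\alpha=1_{(0,x_0)}$ with $0<x_0<\pi$. By Corollary \ref{C1}, no single profile works in any time. Replace $bu$ in (\ref{CS}) by $b'u_1+b''u_2$, where the profiles $b',b''$ have coefficients $b_n'=n^{-1}\sin nx_0$ and $b_n''=n^{-1}\cos nx_0$. Every sequence can be split as
\begin{equation}
r_n=b_n'\,(nr_n\sin nx_0)+b_n''\,(nr_n\cos nx_0). \tag{split}\label{split}
\end{equation}
For $n\ne m$, direct integration gives $\alpha_{nm}=b'_nU_1(n)+b_n''U_2(n)$, where
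\begin{equation*}
U_1(\zeta)=\frac{2m\zeta\cos mx_0}{\pi(\zeta^2-m^2)},\qquad U_2(\zeta)=-\frac{2\zeta^2\sin mx_0}{\pi(\zeta^2-m^2)}.
\end{equation*}
Multiply both functions by $1-e^{-4(\zeta-m)}$. They become holomorphic and $O(e^{5m})$ in $S$. The formula for $\alpha_{nm}$ then holds for all $n$ with a remainder $O(me^{-4(n-m)})$, to which we apply (\ref{split}) and (\ref{int}). Thus $\alpha_{nm}=b_n'd'_n+b_n''d''_n$ with $\|d'\|_*+\|d''\|_*\le Ce^{5m}$.

Repeat the proof of Theorem \ref{T2}, using this decomposition for the part of $E_{nm}$ over $[0,\eta]$ and (\ref{split}) for the remaining terms. It shows that the system with two controls is partially null-controllable in every positive time. So the restriction to one real control in Theorem \ref{T1} is essential.

\section{Conclusion}

For the real system (\ref{CS}), partial null-controllability by one-dimensional control requires the coupling to be slightly more regular than Gevrey order $2$ inside the interval, whatever the profile. At the critical regularity, the growth of the derivatives bounds the control time from below, and the constant in this bound is exact. This limits any extension of \cite[Example 2]{Sh} to variable couplings. It also shows that analyticity, which the positive result of \cite{ACD} for space-dependent couplings assumes, is not necessary when the profile may be chosen.

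We do not claim that (\ref{LB}) is sufficient for a given coupling. In particular, it says nothing about the behaviour of $\alpha$ at the endpoints. Controllability at the time $T=T_0$ in Example 1 is left undecided.

\end{document}
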